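# Value Iteration for Stochastic Parity Games: The SPG-BVI Algorithm Has Closure Ordinal $\omega^\omega$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phalakarn and Hasuo recently proposed SPG-BVI, a *bounded value iteration* algorithm for *stochastic parity games*, and stated that it always terminates. We show that it does not, and determine how far it is from doing so. Continued transfinitely, it reaches the value before step $\omega^n$ on every game with $n$ states, but needs more than $\omega^k$ steps on a reachability game with $4k$ states. The supremum over all games is thus exactly $\omega^\omega$. We then study the natural repair, which accepts actions that are optimal up to a *tolerance*. With the best constant tolerance, the worst $n$-state games need $\log^{\Theta(n)}(1/\varepsilon)$ iterations as the precision $\varepsilon$ tends to zero. A non-increasing sequence of tolerances $\tau_i$, fixed in advance, gives termination on all games if and only if it tends to zero and is not eventually bounded by $2^{-i^c}$ for any $c>0$.

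**Keywords:** Stochastic parity game · Bounded value iteration · Closure ordinal · Lower bound.

## 1 Introduction

**Stochastic Parity Games.** In a stochastic parity game (SPG), two players, Even ($\square$) and Odd ($\triangle$), steer a finite probabilistic system whose states carry priorities. Even wins when the least priority seen infinitely often is even. The quantitative problem asks for her optimal winning probability up to a precision $\varepsilon$. It is classically solved by strategy iteration [2, 6].

**Previous Works: Bounded Value Iteration.** Bounded value iteration (BVI) improves a lower and an upper bound until they are close. Convergent versions exist for Markov decision processes (MDPs) [5], reachability games [7], and total-reward and mean-payoff games [8].

Phalakarn and Hasuo [10] proposed a version for SPGs, called SPG-BVI. Each iteration keeps only the actions that look optimal under the current bounds, solves this subgame qualitatively, and tightens the bounds on some of its end components. Their main theorem [10, Theorem 4.14] states that the algorithm always terminates.

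**This Work: How Long SPG-BVI Takes.** That theorem fails on a game with four states (Example 4.2). An action can be optimal in the limit without being optimal in any late iteration, and the bounds then converge to different functions.

One can restart the algorithm from its limit, and continue in this way through the ordinals. One can also keep every action within a *tolerance* of the optimum, so that ties in the limit are seen in finite time. We give lower and upper bounds for both approaches.

**Contributions.** Let $n$ be the number of states. All our lower bounds hold already for reachability games.

1. The transfinite iteration reaches the value before step $\omega^n$. For each $k\ge1$, it needs more than $\omega^k$ steps on a game with $4k$ states (Theorem 4.14).
2. On each game, a suitable constant tolerance gives $O(\log^{n-1}(1/\varepsilon))$ iterations. On a game with $4k+1$ states, *every* constant tolerance needs $\Omega(\log^k(1/\varepsilon))$ iterations, even if it is chosen knowing the game and $\varepsilon$. The implied constants depend on the game (Theorem 4.15).
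3. We characterize the non-increasing tolerance sequences that give termination on all games. For example, $\tau_i=1/(i+1)$ does, while $2^{-i}$ and $2^{-\sqrt i}$ do not (Theorem 4.16).

The last two results concern tolerances fixed before the run. This restriction is necessary: a small enough multiple of the current gap gives geometric convergence (Proposition 4.17).

**Organization.** Section 2 fixes notation, and Section 3 recalls the algorithm and related work. Section 4 gives our games and all bounds. Section 5 concludes.

## 2 Preliminaries

*Notation 2.1.* Functions in $[0,1]^S$ are ordered pointwise, $\bot$ and $\top$ are the constants $0$ and $1$, and $\|\cdot\|$ is the maximum norm. The expectation of $f$ under a distribution $d$ is $d\cdot f$. Logarithms are to base $2$.

### 2.1 Stochastic Parity Games

We follow the notation of [10].

**Definition 2.2 (stochastic parity game $\mathcal G$).** An *SPG* has a finite set of states $S=S_\square\uplus S_\triangle$ and a priority in $\mathbb N$ for each state. Each state $s$ has a finite non-empty set $\mathrm{Av}(s)$ of actions. Each $a\in\mathrm{Av}(s)$ has a distribution $\delta(s,a)$ on $S$, with support $\mathrm{Post}(s,a)$. We write $n:=|S|$, and $p$ for the least positive transition probability.

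The *value* $\mathcal V(s)$ is Even's winning probability from $s$ under optimal play. Both players have optimal pure memoryless strategies [3]. The *winning sets* are $W_\square:=\mathcal V^{-1}(1)$ and $W_\triangle:=\mathcal V^{-1}(0)$. A *reachability game* is an SPG with priorities in $\{0,1\}$ in which the set of states of priority $0$, the *targets*, cannot be left.

**Definition 2.3 (end component, exit value).** An *end component (EC)* $E=(S_E,\mathrm{Av}_E)$ is a non-empty set of states, with a non-empty set of actions at each, that is closed and strongly connected under these actions. Its *exit values* are
$$\mathrm{Exit}_\square(E,f):=\max\{\delta(s,a)\cdot f: s\in S_E\cap S_\square,\ a\in\mathrm{Av}(s)\setminus\mathrm{Av}_E(s)\},$$
$$\mathrm{Exit}_\triangle(E,f):=\min\{\delta(s,a)\cdot f: s\in S_E\cap S_\triangle,\ a\in\mathrm{Av}(s)\setminus\mathrm{Av}_E(s)\},$$
where $\max\emptyset=0$ and $\min\emptyset=1$.

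Let $X\subseteq S$ and let $\mathrm{Av}'$ be a restriction of $\mathrm{Av}$. Consider the ECs that are maximal among those with states in $X$ and actions in $\mathrm{Av}'$. Such an EC is *bottom* if $\mathrm{Post}(s,a)\subseteq X$ implies $\mathrm{Post}(s,a)\subseteq S_E$ for all $s\in S_E$ and $a\in\mathrm{Av}'(s)$. The set of bottom ones is $\mathrm{BMEC}(X,\mathrm{Av}')$.

### 2.2 Bellman Operator

The *Bellman operator* is given by $(\Phi f)(s):=\max_a\delta(s,a)\cdot f$ for $s\in S_\square$, and by the corresponding minimum for $s\in S_\triangle$. It is monotone, satisfies $\|\Phi f-\Phi g\|\le\|f-g\|$, and fixes $\mathcal V$. In a reachability game, $\mathcal V$ is its least fixed point that equals $1$ on the targets.

We call a pair $(\ell,u)$ *sound* if $\ell\le\mathcal V\le u$, $\ell\le\Phi\ell$, and $\Phi u\le u$.

## 3 Related Work

### 3.1 The SPG-BVI Algorithm

Below is one iteration of [10, Algorithm 2], with a tolerance $\tau\in[0,1)$ added in Line 2. The original algorithm is the case $\tau=0$.

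> **Algorithm 1:** the update $\Theta_\tau(\ell,u)$.
>
> 1. $\ell\gets\Phi\ell$; $u\gets\Phi u$.
> 2. Let $\mathrm{Av}'(s)$ consist of the *allowed* actions. For $s\in S_\square$, these satisfy $\delta(s,a)\cdot u\ge(\Phi u)(s)-\tau$. For $s\in S_\triangle$, they satisfy $\delta(s,a)\cdot\ell\le(\Phi\ell)(s)+\tau$.
> 3. Compute the winning sets $W'_\square,W'_\triangle$ of the subgame $\mathcal G'$ given by $\mathrm{Av}'$.
> 4. For each $E\in\mathrm{BMEC}(W'_\square,\mathrm{Av}')$, set $\ell\gets\max(\ell,\mathrm{Exit}_\triangle(E,\ell))$ on $S_E$.
> 5. For each $E\in\mathrm{BMEC}(W'_\triangle,\mathrm{Av}')$, set $u\gets\min(u,\mathrm{Exit}_\square(E,u))$ on $S_E$.

Our results hold for every order of processing the ECs in Lines 4 and 5.

**Definition 3.1 (execution, closure ordinal).** The *execution* with tolerances $\tau_1,\tau_2,\dots$ has the *stages* $(\ell_0,u_0):=(\bot,\top)$ and $(\ell_i,u_i):=\Theta_{\tau_i}(\ell_{i-1},u_{i-1})$. Given $s_{\rm init}\in S$ and $\varepsilon>0$, the algorithm *terminates* at the first stage with $u_i(s_{\rm init})-\ell_i(s_{\rm init})\le2\varepsilon$.

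For tolerance zero, we extend the execution to all ordinals by taking pointwise limits at limit ordinals. The *closure ordinal* $\mathrm{cl}(\mathcal G)$ is the least $\alpha$ with $\ell_\alpha=u_\alpha$. The closure ordinal of the algorithm is $\sup_{\mathcal G}\mathrm{cl}(\mathcal G)$.

The limits exist by the soundness results of [10], which do not depend on how $\mathrm{Av}'$ is chosen.

**Lemma 3.2 ([10]).** *Each update in Lines 1, 4 and 5 maps a sound pair to a sound pair, without decreasing $\ell$ or increasing $u$. Hence all stages are sound.*

*Proof.* For Line 1, use the monotonicity of $\Phi$. In Line 4, Even can win almost surely inside $E$ as long as Odd plays in $\mathrm{Av}_E$; this holds for any restriction $\mathrm{Av}'$ [10, Lemma 4.3]. So $\mathcal V\ge\mathrm{Exit}_\triangle(E,\mathcal V)\ge\mathrm{Exit}_\triangle(E,\ell)$ on $S_E$. The update preserves $\ell\le\Phi\ell$ for any EC [10, Lemma 4.6]. Line 5 is dual. Soundness passes to limits because $\Phi$ is continuous. ∎

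### 3.2 Convergence Rates and Closure Ordinals

For MDPs, BVI can need a number of iterations exponential in $n$, but on a fixed MDP it needs only $O(\log(1/\varepsilon))$ [5]. Our lower bounds concern this second dependence. Kelmendi et al. [7, Remark 1] already noted that a tie reached only in the limit can hide part of an EC from the approximations.

Chazelle [4] proved that a symmetric averaging system with $n$ agents has $O(\log^{n-1}(1/\varepsilon))$ steps that involve agents at distance at least $\varepsilon$, and that this is tight. His lower bound lets a subsystem converge before each move of the next agent. Our games follow a similar nested pattern, but must make a deterministic algorithm produce the schedule by itself. His upper bound does not apply here, since our updates are directed. We use their monotonicity instead.

Closure ordinals are well studied for the modal $\mu$-calculus [1], and all ordinals below $\omega^\omega$ occur in its two-way version [9]. Those results concern monotone operators on infinite structures, whereas our games are finite.

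## 4 Our Bounds for SPG-BVI

### 4.1 Intuition

Our games store numbers $y_1\ge\dots\ge y_k$ in their upper bounds. The upper bound $z$ of a *hub* state chases these numbers: each iteration halves its distance to the nearest $y_j$ strictly below it.

For $j<k$, the number $y_j$ is held by a two-state EC, which is bottom only when $z$ has reached $y_j$. Then $y_j$ moves three quarters of the way to $y_{j+1}$, while $z$ moves only half of the way. So the chase starts again. Reaching $y_1$ takes $\omega$ steps, reaching $y_2$ requires reaching $y_1$ infinitely often, and so on.

For the upper bounds, we show that if every state of a set changes during some period, then the bounds on that set are close to one of finitely many values. This limits the number of such periods, and we recurse on the size of the set.

### 4.2 Construction

**Definition 4.1 (games $\mathcal G_k$ and $\mathcal G_k^+$).** Let $k\ge1$. The game $\mathcal G_k$ has two sinks $\mathsf{win}$ and $\mathsf{lose}$, each with a single self-loop, and the states in the table below. The state $\mathsf{win}$ has priority $0$, and all others have priority $1$. We write distributions as convex combinations of states, with the abbreviations
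$$[\theta]:=\theta\,\mathsf{win}+(1-\theta)\,\mathsf{lose},\qquad q_k:=r_k:=[\tfrac12],\qquad d_j:=\tfrac12q_j+\tfrac12\mathsf{win}.$$

| State | Owner | Actions |
|---|---|---|
| $h$ | Even | loop: $h$; try$_j$: $\frac12h+\frac12x_j$ for $1\le j\le k$; quit: $[\frac14]$ |
| $x_j$, $1\le j\le k$ | Odd | back: $h$; leave: $d_j$ |
| $q_j$, $1\le j<k$ | Even | hold: $r_j$; step: $\frac14r_j+\frac34r_{j+1}$; quit: $[\frac12]$ |
| $r_j$, $1\le j<k$ | Odd | hold: $q_j$; ask: $m_j$; cap: $[\frac34]$ |
| $m_j$, $1\le j<k$ | Even | no: $h$; yes: $\frac12h+\frac12d_j$ |

The game $\mathcal G_k^+$ has one more Even state $w$, of priority $1$, with actions loop: $w$ and go: $\frac12w+\frac12h$.

These are reachability games with $4k$ and $4k+1$ states. In $\mathcal G_k$, three applications of $\Phi$ to the indicator function of $\mathsf{win}$ give a fixed point. Hence
$$\mathcal V(h)=\mathcal V(x_j)=\tfrac14,\qquad \mathcal V(q_j)=\mathcal V(r_j)=\mathcal V(m_j)=\tfrac12 .$$
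Also $\mathcal V(w)=\frac14$. No other state can reach $w$, so adding $w$ does not affect the execution elsewhere.

### 4.3 Example

*Example 4.2.* We run the original algorithm on $\mathcal G_1$. Its states are $h$, $x_1$ and the sinks, and leave leads to $d_1=[\frac34]$.

Iteration 1 allows all actions, and only sets $\ell(\mathsf{win})=1$ and $u(\mathsf{lose})=0$. In iteration 2, Line 1 gives $\ell(h)=\frac14$, $u(h)=1$ and $u(x_1)=\frac34$.

As long as $u(h)>\frac34$, the only allowed action at $h$ is loop. So Line 5 processes the EC $\{h\}$, whose exit value is $\frac12u(h)+\frac38$. For all finite $i\ge2$, we obtain
$$\ell_i(h)=\tfrac14,\qquad u_i(h)=\tfrac34+2^{-i-1}.$$
Thus the algorithm does not terminate for $s_{\rm init}=h$ and $\varepsilon\le\frac14$.

At stage $\omega$, the action try$_1$ ties with loop. The next iteration processes $\{h,x_1\}$, whose exit value is $\frac14$. So $\mathrm{cl}(\mathcal G_1)=\omega+1$.

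### 4.4 Lower Bounds

Fix an execution on $\mathcal G_k$.

**Definition 4.3 (regular stage, locked level, margin).** For a stage $\alpha\ge2$, let $\ell':=\Phi\ell_\alpha$, $u':=\Phi u_\alpha$, $z:=u'(h)$ and $y_j:=d_j\cdot u'$. The stage is *regular* if

- $\ell'$ agrees with $\mathcal V$ on $h$ and on all $q_j$ and $m_j$;
- $u'(r_j)=u'(q_j)$ for $j<k$, and $u'(x_j)=\min(z,y_j)$ for $j\le k$;
- $z\le\frac78$ and $\frac78\ge y_1\ge\dots\ge y_k=\frac34$.

At a regular stage, *level $j$ is locked* if $z-y_j>2\tau$, where $\tau$ is the tolerance of the next iteration. The *margin* of level $j$ is $\min(z,y_{j-1})-y_j$, with $y_0:=z$.

By soundness and the action loop, $z=u_\alpha(h)$. If a level is locked, then so are all higher levels, $z>\frac34$, and $\tau<\frac1{16}$. By the continuity of $\Phi$, a limit of regular stages is regular.

**Lemma 4.4.** *If $\tau_2<\frac18$, then stage $2$ is regular, with $z=y_1=\dots=y_{k-1}=\frac78$.*

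*Proof.* Iteration 1 has $\mathcal G'=\mathcal G_k$ and changes only the sinks. In iteration 2, Line 1 gives the following values, where $j<k$.

| | $h$ | $x_j$ | $x_k$ | $q_j$ | $r_j$ | $m_j$ |
|---|---|---|---|---|---|---|
| $\ell$ | $1/4$ | $0$ | $0$ | $1/2$ | $0$ | $1/4$ |
| $u$ | $1$ | $1$ | $3/4$ | $1$ | $3/4$ | $1$ |

At $h$, the allowed actions are loop and try$_j$ for $j<k$. At Odd's non-sink states, only back and ask are allowed. So the only maximal EC of $\mathcal G'$ besides the sinks is $\{h,x_1,\dots,x_{k-1}\}$. It cannot be left in $\mathcal G'$, and Line 5 lowers $u$ on it to $\frac78$.

Applying $\Phi$ once more gives $\ell'(m_j)=\frac12$, $u'(q_j)=u'(r_j)=u'(x_k)=\frac34$, and $u'(h)=u'(x_j)=\frac78$ for $j<k$. ∎

We mark quantities of the next stage with $+$.

**Lemma 4.5.** *Consider a regular stage with a locked level, and let $J$ be the least locked level. Then the next stage is regular, and*

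1. *$z^+=\frac12(z+y_J)$;*
2. *$y_j^+=y_j$ for $j\ge J$;*
3. *$y_j\ge y_j^+\ge\frac14y_j+\frac34y_{j+1}^+$ for $j<k$;*
4. *if $J\ge2$ and $y_{J-1}-y_J>\tau$, then $y_{J-1}^+=\frac14y_{J-1}+\frac34y_J$.*

*Proof.* Let $\rho_j:=2y_j-1$. Then $u'(q_j)=u'(r_j)=\rho_j$ for $j<k$, and $\frac34\ge\rho_1\ge\dots\ge\rho_k=\frac12$. The allowed actions are as follows.

- At $h$, loop is optimal with expectation $z$, and try$_j$ has expectation $\frac12(z+\min(z,y_j))$. So exactly loop and try$_j$ for $j<J$ are allowed.
- At $x_j$, only back is allowed. At $r_j$, exactly hold and ask are allowed.
- At $m_j$, the expectations are $z$ and $\frac12(z+y_j)$. So yes is allowed if and only if $j<J$.
- At $q_j$, the expectations are $\rho_j\ge\rho_j-\frac32(y_j-y_{j+1})\ge\frac12$. So hold is allowed, and it is the only allowed action if $y_j-y_{j+1}>\tau$.

The set $E_0:=\{h,x_1,\dots,x_{J-1}\}$ is closed and strongly connected in $\mathcal G'$. The states $m_j$, and the states $x_j$ with $j\ge J$, lie in no EC of $\mathcal G'$, since each of their allowed actions can lead to $h$. Among the states $q_j,r_j$, no action decreases the index, so step lies in no EC either. Hence the maximal ECs of $\mathcal G'$ are the sinks, $E_0$, and the sets $E_j:=\{q_j,r_j\}$ with the hold actions.

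We have $E_0\in\mathrm{BMEC}(W'_\triangle,\mathrm{Av}')$, with exit value $\frac12(z+y_J)$. This proves (1).

For $J\le j<k$, we have $m_j\in W'_\triangle$. Because of ask, $E_j$ is not bottom, so it is not processed.

For $j<J$, we have $m_j\notin W'_\triangle$, since yes can lead to $\mathsf{win}$. If moreover $y_j-y_{j+1}>\tau$, then Odd wins from $E_j$ by playing hold. In this case $E_j$ is bottom and is processed.

Whenever $E_j$ is processed, both its states receive the current expectation of step. Let $\rho_j^+$ be their common upper bound after the iteration, with $\rho_k^+:=\frac12$. Then in all cases
$$\rho_j\ge\rho_j^+\ge\tfrac14\rho_j+\tfrac34\rho_{j+1}^+\ge\rho_{j+1}^+ .$$
Under the hypothesis of (4), the middle inequality is an equality for $j=J-1$, since $\rho_J^+=\rho_J$.

It remains to apply $\Phi$ to the new upper bound $u^+$. Soundness gives $u^+(m_j)\ge u^+(h)>\frac34\ge\rho_j^+$. Hence $\Phi u^+$ equals $\rho_j^+$ at both $q_j$ and $r_j$. So $y_j^+=\frac12(1+\rho_j^+)$ and $(\Phi u^+)(x_j)=\min(z^+,y_j^+)$. The condition on $\ell'$ persists by Lemma 3.2. This proves regularity and (2)–(4). ∎

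For a level $j\ge2$, let $Z:=z-y_j$ and $Y:=y_{j-1}-y_j$, so that its margin is $\min(Z,Y)$. An iteration is a *tick* (for level $j$) if level $j-1$ is not locked at its start.

**Lemma 4.6.** *Consider a regular stage with $\min(Z,Y)>2\tau$. Then level $j$ is locked and the next stage is regular. Moreover:*

1. *If the next iteration is not a tick, then $Z^+\ge Y^+=Y$.*
2. *If it is a tick, then $Z^+=Z/2$ and $Y^+=Y/4$.*
3. *If it is a tick and $Z\ge Y$, then level $j-1$ has margin at least $Y/8$ after it.*

*Proof.* We apply Lemma 4.5. In (1), we have $J\le j-1$, so $y_{j-1}$ and $y_j$ are unchanged and $z^+>y_J\ge y_{j-1}$. In (2), we have $J=j$, and the claim is immediate.

In (3), $z^+-y_{j-1}^+=Z/2-Y/4\ge Y/4$. If $j\ge3$, then also
$$y_{j-2}^+-y_{j-1}^+\ge\tfrac14(y_{j-2}-y_{j-1}^+)\ge\tfrac14(y_{j-1}-y_{j-1}^+)=\tfrac3{16}Y.\qquad∎$$

**Proposition 4.7.** *Let stage $\alpha$ be regular, and let level $j$ have margin at least $2^{-b}$ for an integer $b\ge1$.*

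1. *If all tolerances are zero, then every stage in $[\alpha,\alpha+\omega^j)$ is regular with level $j$ locked.*
2. *If all later tolerances are at most $2^{-6^jb}$, then the same holds for every stage in $[\alpha,\alpha+b^j)$.*

*Proof.* We use induction on $j$. For $j=1$, Lemma 4.5 shows that the margin $z-y_1$ is halved in each iteration while level $1$ is locked. Both claims follow.

Let $j\ge2$. For a stage preceded by a finite number $t$ of ticks since $\alpha$, consider the invariant
$$\text{the stage is regular},\qquad\min(Z,Y)\ge2^{-b-2t},\qquad Z\ge\min(1,2^{t-b})\,Y.\tag{$*$}$$
It holds at $\alpha$, because $Y\le1$. By Lemma 4.6, an iteration preserves it whenever $2^{-b-2t}>2\tau$. It also passes to limit stages preceded by finitely many ticks.

For (1), the invariant shows that level $j$ is locked until infinitely many ticks have occurred. Every tick after the $b$-th starts with $Z\ge Y$, so it leaves level $j-1$ with a positive margin. By induction, it is followed by at least $\omega^{j-1}$ iterations that are not ticks. Infinitely many ticks therefore take at least $\omega^{j-1}\cdot\omega=\omega^j$ iterations.

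For (2), we have $2^{-b-2t}\ge2^{-5b}>2\tau$ when $t\le2b$. So level $j$ is locked at every stage preceded by at most $2b$ ticks. Each of the ticks numbered $b+1,\dots,2b$ starts with $Z\ge Y\ge2^{2-5b}$. It leaves level $j-1$ with margin at least $2^{-1-5b}\ge2^{-6b}$. By induction with $6b$ in place of $b$, it is followed by at least $(6b)^{j-1}$ iterations that are not ticks. So tick $2b+1$, if it occurs, comes after at least $b(6b)^{j-1}\ge b^j$ iterations. ∎

The state $w$ rules out large tolerances.

**Lemma 4.8.** *If all tolerances in an execution on $\mathcal G_k^+$ are at least $\tau$, then $u_i(w)\ge\frac14+\min(\tau,\frac34)$ for all $i\in\mathbb N$.*

*Proof.* The claim holds for $i=0$. Line 1 never changes $u(w)$, and the only EC containing $w$ is $\{w\}$. If go is allowed and $w\in W'_\triangle$, then $h\in W'_\triangle$ and this EC is not bottom.

So $u(w)$ changes only when go is not allowed. In that case, $u(w)>u(h)+2\tau\ge\frac14+2\tau$ in Line 2. The new value is at least $\frac12u(w)+\frac18>\frac14+\tau$. ∎

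### 4.5 Upper Bounds

Now let $\mathcal G$ be any SPG, and put $H:=np^{-n}$ and $K:=3H$. The *progress* of an iteration from $(\ell,u)$ to $(\ell^+,u^+)$ is $\max(\|\ell^+-\ell\|,\|u^+-u\|)$. The next lemma is a quantitative form of the maximality inheritance argument in [10, Lemma 4.13] and [11].

**Lemma 4.9.** *If $(\ell,u)$ is sound and $\|u-\ell\|>K\tau$, then the iteration $\Theta_\tau$ from $(\ell,u)$ has progress greater than $\tau$.*

*Proof.* Suppose the progress is at most $\tau$. Let $\ell':=\Phi\ell$, $u':=\Phi u$ and $g:=u'-\ell'$. Then $\|\Phi\ell'-\ell'\|\le\|\ell'-\ell\|\le\tau$, and likewise $\|\Phi u'-u'\|\le\tau$.

An allowed action $a$ at $s\in S_\square$ therefore satisfies $\delta(s,a)\cdot u'\ge u'(s)-2\tau$ and $\delta(s,a)\cdot\ell'\le\ell'(s)+\tau$. Together with the dual estimates for Odd, this gives $\delta(s,a)\cdot g\ge g(s)-3\tau$ for all allowed actions.

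Put $e:=\|g\|-g\ge0$. Every successor $s'$ of $s$ in $\mathcal G'$ then has $e(s')\le(e(s)+3\tau)/p$. Let $M$ be the set of states reachable in $\mathcal G'$ from a maximizer of $g$. It follows that $e\le3(n-1)p^{-n}\tau$ on $M$.

Fix optimal memoryless strategies in $\mathcal G'$. The resulting Markov chain has a bottom strongly connected component in $M$, on which the value of $\mathcal G'$ is $0$ or $1$. By symmetry, assume $M\cap W'_\square\ne\emptyset$.

Each state of $W'_\square$ has an allowed action that stays in $W'_\square$, and at Odd's states all allowed actions do. Take a bottom strongly connected component of the graph formed by these actions on $M\cap W'_\square$. It yields an $E\in\mathrm{BMEC}(W'_\square,\mathrm{Av}')$ with $S_E\subseteq M$, such that $\mathrm{Av}_E=\mathrm{Av}'$ at Odd's states.

Suppose Odd has an action outside $\mathrm{Av}_E$ at a state of $E$, and let $(s,a)$ attain $\mathrm{Exit}_\triangle(E,\ell')$. This action is not allowed, so its expectation exceeds $(\Phi\ell')(s)+\tau\ge\ell(s)+\tau$. Exit values are monotone in the lower bound. Hence Line 4 gives $\ell^+(s)>\ell(s)+\tau$, a contradiction.

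So the exit value is $1$. On $S_E$, we get $\ell^+=1$ and thus $g\le\tau$. Consequently,
$$\|u-\ell\|\le\|g\|+2\tau\le3\tau+3(n-1)p^{-n}\tau\le K\tau,$$
contrary to the hypothesis. ∎

It remains to bound how often progress can be made. For this, we disregard how the algorithm selects its updates.

**Definition 4.10 (move, run).** Let $D$ be the finite set of all distributions $\delta(s,a)$. A *move* is a step from $f$ to $f'$ in $[0,1]^S$, with $f\le f'$ and $f\ne f'$, in which each changed coordinate becomes $d\cdot f$ for some $d\in D$. Its *size* is $\|f'-f\|$.

A *run* of ordinal *length* $\lambda$ is a sequence $(f_\alpha)_{\alpha\le\lambda}$ whose successor steps are moves and which is continuous at limit ordinals. Its *active set* is $\{s:f_\lambda(s)>f_0(s)\}$, and its *displacement* is $\|f_\lambda-f_0\|$.

**Lemma 4.11.** *Let a run have active set $B\ne\emptyset$ and displacement $\Delta$. Then $B\ne S$. Moreover, there is a set $T$ of at most $n|D|^n$ numbers, depending only on $B$ and on $f_0$ outside $B$, such that $f_0(s)$ is within $H\Delta$ of $T$ for every $s\in B$.*

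*Proof.* For each non-empty $B'\subseteq B$, some move raises a state of $B'$ using a distribution not supported in $B'$. Otherwise $\max_{B'}f_\alpha$ would be constant by transfinite induction, and a state attaining $\max_{B'}f_0$ would never be raised. In particular, $B\neq S$.

Start with $B'=B$, and remove such states one at a time. This assigns to each $s\in B$ a distribution $d_s$ that is used to raise $s$, and whose support meets $S\setminus B$ or a state removed earlier. The Markov chain $(d_s)_{s\in B}$ leaves $B$ within $n$ steps with probability at least $p^n$, from any state. So its expected exit time is at most $H$.

Let $v(s)$ be the expected value of $f_0$ at the first state outside $B$, starting from $s$. Let $T$ collect the numbers $v(s)$ over all choices in $D^B$ whose chain leaves $B$ almost surely.

For $s\in B$, there is an $\alpha$ with $f_{\alpha+1}(s)=d_s\cdot f_\alpha$. Both $f_{\alpha+1}(s)-f_0(s)$ and $d_s\cdot(f_\alpha-f_0)$ lie in $[0,\Delta]$. Hence $|f_0(s)-d_s\cdot f_0|\le\Delta$. Summing these errors along the chain until it leaves $B$ gives $|f_0(s)-v(s)|\le H\Delta$. ∎

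**Proposition 4.12.** *Let $C_0:=n^2|D|^n(4H+1)$. A run with at most $m$ active states has length less than $\omega^{m+1}$. For each integer $L\ge1$, it has fewer than $(C_0L+1)^m$ moves of size greater than $2^{-L}$.*

*Proof.* We use induction on $m$. The case $m=0$ is trivial. Let the active set $B$ have $m\ge1$ states.

Cut the run greedily into *epochs*, which are consecutive shortest segments with active set $B$. After a limit number of epochs, continue from their supremum. Since $B$ is finite, each epoch ends with a move, and without that move it has fewer than $m$ active states. The remainder after all epochs also has fewer than $m$ active states. Lemma 4.11 applies to all epochs with the same set $T$.

*Length.* In any $\omega$ consecutive epochs, the displacements tend to zero. So the function reached at their limit maps $B$ into $T$. There are only finitely many such functions with the given values outside $B$, and the run is strictly increasing. Hence there are fewer than $\omega\cdot N$ epochs for some finite $N$.

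By induction, each epoch and the remainder have length less than $\omega^m$. Any $\omega$ consecutive epochs thus have total length at most $\omega^m$. The run has length at most $\omega^m\cdot(N+1)<\omega^{m+1}$.

*Large moves.* Fix $\eta>0$, and consider the epochs with displacement in $(\eta,2\eta]$. Charge each to a state $s$ attaining its displacement, and to a point of $T$ within $2H\eta$ of the starting value of $s$. For two epochs charged to the same state, these starting values differ by more than $\eta$. So each pair of a state and a point is charged at most $4H+1$ times, and there are at most $C_0$ such epochs.

Taking $\eta=2^{-1},\dots,2^{-L}$, we see that at most $C_0L$ epochs contain a move of size greater than $2^{-L}$. By induction, each contains at most $(C_0L+1)^{m-1}$ such moves, including its last move. The remainder contains fewer than that. Summing gives the claim. ∎

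**Proposition 4.13.** *For every SPG $\mathcal G$, we have $\mathrm{cl}(\mathcal G)<\omega^n$. Moreover, there is a constant $C$, depending only on $\mathcal G$, such that for all tolerances and all $0<\eta\le\frac12$, at most $C\log^{n-1}(1/\eta)$ iterations have progress greater than $\eta$.*

*Proof.* List the updates in Lines 1 and 4 that change $\ell$. Each is a move, unless it uses the convention $\min\emptyset=1$. There are at most $n$ exceptions, since each raises a new state to $1$. They cut the list into at most $n+1$ runs, each with at most $n-1$ active states by Lemma 4.11. The same holds for $1-u$.

An iteration updates each bound at most $n+1$ times. So progress greater than $\eta$ requires an update of size greater than $\eta/(n+1)$. The second claim now follows from Proposition 4.12.

For tolerance zero, the same proposition shows that the iterations changing $\ell$ have order type less than $\omega^n$. So do those changing $u$. The ordinal $\omega^n$ is not a union of two subsets of smaller order type. Hence the iteration from some stage $\alpha<\omega^n$ changes nothing. Lemma 4.9 with $\tau=0$ gives $\ell_\alpha=u_\alpha$. ∎

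### 4.6 Convergence and Divergence

**Theorem 4.14.** *Every SPG with $n$ states has $\mathrm{cl}(\mathcal G)<\omega^n$. The reachability game $\mathcal G_k$ has $4k$ states and $\mathrm{cl}(\mathcal G_k)>\omega^k$. Hence the closure ordinal of SPG-BVI is $\omega^\omega$.*

*Proof.* The upper bound is in Proposition 4.13. By Lemma 4.4, level $k$ has margin $\frac18$ at stage $2$. Proposition 4.7(1) gives $u_\alpha(h)>\frac34$ for all $\alpha<\omega^k$. So $u_{\omega^k}(h)\ge\frac34>\mathcal V(h)$. ∎

**Theorem 4.15.** *Let $0<\varepsilon<\frac14$, and let all iterations use the same tolerance $\tau$.*

1. *On any fixed SPG, $\tau=2\varepsilon/K$ gives termination within $O(\log^{n-1}(1/\varepsilon))$ iterations.*
2. *Suppose $b:=\lfloor6^{-k}\log\frac1{2\varepsilon}\rfloor\ge3$. On $\mathcal G_k^+$ with $s_{\rm init}=w$, no choice of $\tau$ gives termination within $b^k$ iterations.*

*Proof.* (1) Each executed iteration starts with $\|u-\ell\|>2\varepsilon=K\tau$. Apply Lemma 4.9 and Proposition 4.13.

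(2) If $\tau>2\varepsilon$, the algorithm never terminates, by Lemma 4.8. Otherwise $\tau\le2^{-6^kb}$. Lemma 4.4 and Proposition 4.7(2) then give $u_i(h)>\frac34$ for $i\le b^k$. By soundness and the action go, $u_i(w)\ge u_i(h)$. So the gap at $w$ exceeds $\frac12$ at these stages. ∎

**Theorem 4.16.** *For a sequence $1>\tau_1\ge\tau_2\ge\dots\ge0$, the following are equivalent.*

1. *The algorithm with these tolerances terminates for all SPGs, initial states and $\varepsilon>0$.*
2. *It terminates for all reachability games, initial states and $\varepsilon>0$.*
3. *We have $\tau_i\to0$, and for every $c>0$ there are infinitely many $i$ with $\tau_i>2^{-i^c}$.*

*Proof.* Clearly (1) implies (2).

Assume (3), and suppose the algorithm does not terminate on some input. Choose $i_0$ with $\tau_{i_0}\le\min(\frac12,2\varepsilon/K)$. For $i\ge i_0$, Lemma 4.9 shows that iterations $i_0,\dots,i$ all have progress greater than $\tau_i>0$. By Proposition 4.13, $i-i_0\le C\log^{n-1}(1/\tau_i)$. Taking $c=1/n$ gives $i-i_0\le Ci^{1-1/n}$ for infinitely many $i$, which is impossible. So (3) implies (1).

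Now suppose (3) fails. If $\lim\tau_i>0$, then Lemma 4.8 refutes (2). Otherwise, there are $c>0$ and $i_0$ with $\tau_i\le2^{-i^c}$ for all $i\ge i_0$. Choose $k\ge2$ with $c(k-1)\ge2$, and $N\ge i_0$ with $N^{c/2}\ge6^k$. Since $(N+i)^2\ge Ni$, the shifted tolerances satisfy
$$\sigma_i:=\tau_{N+i}\le2^{-6^k\,i^{1/(k-1)}}\qquad(i\ge1).$$

*Divergence with the shifted tolerances.* Run the algorithm on $\mathcal G_k$ with tolerances $\sigma_i$, and count the ticks for level $k$ from stage $2$. We show by induction over the iterations that, after $t$ ticks,

- the stage is regular and $Z\ge Y=2^{-3-2t}$;
- if $t\ge1$, the $t$-th tick was an iteration of index at least $t^{k-1}$.

Lemma 4.4 gives the base case. By the second item, all tolerances after $t$ ticks are at most $2^{-6^k\max(t,1)}<Y/2$. So Lemma 4.6 applies and preserves the first item.

The second item is trivial for $t=1$. For $t\ge1$, the $t$-th tick leaves level $k-1$ with margin at least $2^{-4-2t}\ge2^{-6t}$. Proposition 4.7(2) applies with $j=k-1$ and $b=6t$. So the next $(6t)^{k-1}\ge(t+1)^{k-1}$ iterations are not ticks, which gives the second item for $t+1$.

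Hence level $k$ stays locked, and $u_i(h)>\frac34$ for all $i$.

*Removing the shift.* Insert a path of $N$ new states in front of each sink, and redirect the table's transitions into a sink to the start of its path. Each new state has a self-loop and an action to the next state. The path to $\mathsf{win}$ belongs to Odd and has priority $0$. The path to $\mathsf{lose}$ belongs to Even and has priority $1$. This is again a reachability game, and the two paths lie in $W'_\square$ and $W'_\triangle$, respectively, in every subgame.

Run the algorithm on this game with tolerances $\tau_i$. Iteration 1 makes the bounds exact at the sinks. Each of the next $N$ iterations does so for exactly one more state on each path. Indeed, the last inexact state has only its self-loop allowed, while the self-loops before it are not bottom.

During these iterations, all actions in the table remain allowed. The states in the table therefore lie in neither winning set and keep the bounds $0$ and $1$. From stage $N+1$ on, they behave as in $\mathcal G_k$ from stage $1$ on, with tolerances $\sigma_i$. So the algorithm does not terminate for $s_{\rm init}=h$ and $\varepsilon=\frac14$, and (2) fails. ∎

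A tolerance that reacts to the current bounds escapes these lower bounds.

**Proposition 4.17.** *With $\tau_i:=\|u_{i-1}-\ell_{i-1}\|/(2K)$, the algorithm terminates on every SPG within $O(nK\log(n/\varepsilon))$ iterations, for $0<\varepsilon<\frac12$.*

*Proof.* Let $\Gamma_i:=\sum_s(u_i-\ell_i)(s)$, so that $\Gamma_0=n$. By Lemma 4.9, each executed iteration has $\Gamma_{i-1}-\Gamma_i>\tau_i\ge\Gamma_{i-1}/(2nK)$. ∎

### 4.7 Comparison with [10] and [7]

The soundness results of [10] are unaffected. So is its central insight that a sound fixed point of the update has $\ell=u$, which is Lemma 4.9 for $\tau=0$.

The step that fails is the continuity claim [10, Proposition 4.11]. Its proof asserts that the allowed actions at late stages agree with those at the limit. In Example 4.2, they differ by try$_1$. Theorem 4.14 shows that no fixed finite depth of nested limits compensates for this on all games.

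The algorithm of [7] converges on all reachability games, so our games are not hard for BVI in general. It restricts only the minimizer's actions, and therefore finds the EC $\{h,x_1\}$ in Example 4.2. The divergence there comes from restricting both players in the same subgame. Our games with $k\ge2$ also use the fact that SPG-BVI processes only bottom ECs. We make no claim about variants that process more ECs.

## 5 Conclusions and Future Work

SPG-BVI is sound and reaches the value transfinitely, but the least ordinal bounding its length on all games is $\omega^\omega$. A suitable constant tolerance restores termination, at a worst-case cost of $\log^{\Theta(n)}(1/\varepsilon)$ iterations. We also characterized the non-increasing tolerance sequences that work on all games, and showed that a tolerance tied to the gap converges geometrically.

The exponents in Theorems 4.14 and 4.15 lie between about $n/4$ and $n$, and we leave their exact values open. It is also open whether processing more ECs of the same subgame lowers the closure ordinal.

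## References

1. Afshari, B., Barlucchi, G., Leigh, G.E.: The limit of recursion in state-based systems. arXiv:2511.02594 (2025)
2. Chatterjee, K., Henzinger, T.A.: Strategy improvement and randomized subexponential algorithms for stochastic parity games. In: STACS 2006. LNCS, vol. 3884, pp. 512–523 (2006)
3. Chatterjee, K., Jurdziński, M., Henzinger, T.A.: Quantitative stochastic parity games. In: SODA 2004, pp. 121–130 (2004)
4. Chazelle, B.: A sharp bound on the $s$-energy and its applications to averaging systems. arXiv:1802.01207 (2018)
5. Haddad, S., Monmege, B.: Interval iteration algorithm for MDPs and IMDPs. Theor. Comput. Sci. 735, 111–131 (2018)
6. Hahn, E.M., Schewe, S., Turrini, A., Zhang, L.: Synthesising strategy improvement and recursive algorithms for solving 2.5 player parity games. In: VMCAI 2017. LNCS, vol. 10145, pp. 266–287 (2017)
7. Kelmendi, E., Krämer, J., Křetínský, J., Weininger, M.: Value iteration for simple stochastic games: stopping criterion and learning algorithm. In: CAV 2018. LNCS, vol. 10981, pp. 623–642 (2018). arXiv:1804.04901
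8. Křetínský, J., Meggendorfer, T., Weininger, M.: Stopping criteria for value iteration on stochastic games with quantitative objectives. In: LICS 2023, pp. 1–14 (2023)
9. Milanese, G.C., Venema, Y.: Closure ordinals of the two-way modal $\mu$-calculus. In: WoLLIC 2019 (2019)
10. Phalakarn, K., Hasuo, I.: Value iteration for stochastic parity games. arXiv:2607.18355 (July 2026)
11. Phalakarn, K., Tsai, Y.C., Hasuo, I.: Widest path games and maximality inheritance in bounded value iteration for stochastic games. In: ATVA 2025. LNCS, vol. 16145, pp. 109–131 (2025)
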